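# A short proof of the law of the iterated logarithm for a Robbins–Monro procedure with time varying regression functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at time $n$ we observe, with error, one value of a regression function $M_n$ whose root $\theta_n$ is to be tracked. When overshooting is costly, the successive levels $X_n$ should also stay below the root. For a fixed regression function, ANBAR [1] achieved this by adding a small bias to the Robbins–Monro procedure; see also KRASULINA [8]. The bias needed is determined by a law of the iterated logarithm (LIL). ISOGAI [6] obtained this law for time varying $M_n$. His proof combines an almost sure (a.s.) convergence theorem, a mean square rate, estimates for products of weights, and the martingale LIL of HEYDE and SCOTT [5].

For a fixed regression function the LIL goes back to GAPOSHKIN and KRASULINA [3] and HEYDE [4]. KERSTING [7] and RUPPERT [15] derived such laws by approximating the procedure by weighted sums of the errors, and MOKKADEM and PELLETIER [10] treated multivariate algorithms. The earlier proofs known to us all rely on a LIL for sums or martingales, or on an approximation by Brownian motion.

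Our purpose is to prove Isogai's theorem with no probabilistic tool beyond Doob's convergence theorem. Both halves of the LIL come from a single Taylor expansion, formula (2.3.6) below, used once with a parameter $\lambda>1$ and once with $\lambda<1$. No blocks of time, tail estimates or normal approximation are needed.

We assume steps $A/n$, a common limiting slope $\alpha>1/(2A)$ at the roots, two-sided linear bounds on $M_n$, errors with bounded moments of order $2+\eta$ and a positive limiting variance, and small movement of the roots and small bias. These conditions follow from those of [6] when the remainder in the expansion of $M_n$ is understood to be uniform in $n$. The proof in [6] uses it in this sense, and the theorem is false otherwise (Remark 3.4).

Several ideas are borrowed. Comparison with a linear recursion is the method of [7] and [15]. Our test function is, up to a constant factor, the Gaussian case of the one used for passage times of autoregressive sequences by NOVIKOV and KORDZAKHIA [12, Proposition 2]. MOTOO [11] approached the Brownian LIL through the Ornstein–Uhlenbeck process. Mixtures of exponentials give upper bounds in ROBBINS and SIEGMUND [13], and give lower bounds for coin tossing, with a non-sharp constant, in BALSUBRAMANI [2]. For a.s. bounds from drift inequalities see MENSHIKOV, POPOV and WADE [9]. We have not seen elsewhere the derivation of both sharp bounds from one drift formula.

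Section 2 contains two elementary lemmas and the LIL for a linear recursion. Section 3 transfers this law to the procedure.

## 2. Preliminaries and auxiliary results

For each $n\ge1$ and $x\in R$ let $Y_n(x)$ be a random variable with mean $M_n(x)$, where $M_n$ is Borel measurable and $M_n(\theta_n)=0$. Put $V_n(x)=M_n(x)-Y_n(x)$. Given $A>0$, real numbers $b_n$ and a random variable $X_1$, define

$$X_{n+1}=X_n-An^{-1}(y_n+b_n).\tag{2.1}$$

Here the conditional law of $y_n$ given $\mathscr F_n=\sigma(X_1,\dots,X_n)$ is the law of $Y_n(x)$ at $x=X_n$. We write $E_n=E[\,\cdot\mid\mathscr F_n]$ and $v_n=M_n(X_n)-y_n$. Thus $v_n$ is $\mathscr F_{n+1}$-measurable and $E_nv_n=0$. For $n\ge3$ let

$$\ell_n=(2\log\log n)^{1/2},\qquad \phi_n=n^{-1/2}\ell_n .$$

The letter $C$ denotes nonrandom positive constants. For random sequences, the symbols $O$, $o$ and the words "for large $n$" refer to almost every sample path, with constants and thresholds that may depend on the path.

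The first lemma is a special case of a result of ROBBINS and SIEGMUND [14]. We include its proof.

**LEMMA 2.1.** *Let $S_n\ge0$ be integrable and $\mathscr F_n$-measurable.*

(i) *$S_n$ has a finite limit a.s. on the event $\{\sum_n(E_nS_{n+1}-S_n)^+<\infty\}$.*

(ii) *If $E_nS_{n+1}\le S_n+O(1/n)$, then $S_n=O((\log n)^p)$ for each $p>1$.*

PROOF. Let $c_n=(E_nS_{n+1}-S_n)^+$. Stop the supermartingale $S_n-\sum_{m<n}c_m$ at the first $n$ with $\sum_{m\le n}c_m>k$. The stopped process is bounded below by $-k$, so it converges a.s. Letting $k\to\infty$ gives (i). For (ii), apply (i) to $S_n/(\log n)^p$ and use $\sum n^{-1}(\log n)^{-p}<\infty$. ∎

**LEMMA 2.2.** *Let real sequences satisfy, for large $n$,*
$$x_{n+1}=(1-t_n)x_n+t_n\varepsilon_n+\delta_n,\qquad 0\le t_n\le1 .$$
*If $\sum t_n=\infty$ and $\sum\delta_n$ converges, then $\limsup|x_n|\le\limsup|\varepsilon_n|$.*

PROOF. Put $r_n=\sum_{m\ge n}\delta_m$ and $x_n'=x_n+r_n$. Then $r_n\to0$ and $x_{n+1}'=(1-t_n)x_n'+t_n(\varepsilon_n+r_n)$. If $k>\limsup|\varepsilon_n|$, then for large $n$
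$$(|x'_{n+1}|-k)^+\le(1-t_n)(|x_n'|-k)^+ ,$$
so $(|x_n'|-k)^+\to0$. ∎

The next proposition is the heart of the paper. Its recursion is a discrete Ornstein–Uhlenbeck process, with generator $f''-uf'$. We take $f$ to solve $\lambda f''-uf'=1$, so that the sign of $1-\lambda$ decides the direction of the drift inequality.

**PROPOSITION 2.3.** *Let $\beta,\gamma>0$ and $h_n=\beta/n$. Let $\xi_n$ be $\mathscr F_{n+1}$-measurable with*
$$E_n\xi_n=0,\qquad E_n\xi_n^2\to1\ \text{ a.s.},\qquad |\xi_n|\le Cn^{1/2-\gamma}.$$
*Define $U_1=0$ and $U_{n+1}=(1-h_n)U_n+(2h_n)^{1/2}\xi_n$. Then a.s. the sequence $U_n/\ell_n$ is bounded and its set of limit points is $[-1,1]$.*

PROOF. Each $U_n$ is a bounded random variable, so all expectations below exist. Since $E_nU_{n+1}^2\le U_n^2+O(1/n)$, Lemma 2.1(ii) gives $U_n=O(\log n)$. The increment $\Delta_n=U_{n+1}-U_n$ is bounded in absolute value by the $\mathscr F_n$-measurable variable $d_n=h_n|U_n|+Cn^{-\gamma}$, and

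$$d_n(1+|U_n|)\to0,\qquad E_n\Delta_n=-h_nU_n,\qquad E_n\Delta_n^2=(2+o(1))h_n.\tag{2.3.1}$$

*The test function.* For fixed $\lambda>0$ put

$$f(u)=\int_0^\infty\frac{e^{tu}-1}{t}\,e^{-\lambda t^2/2}\,dt,\qquad\text{so that}\qquad f^{(k)}(u)=\int_0^\infty t^{k-1}e^{tu-\lambda t^2/2}\,dt>0\quad(k\ge1).$$

Thus $f$ is increasing and convex, with $f(0)=0$. Integrating the $t$-derivative of $e^{tu-\lambda t^2/2}$ gives

$$\lambda f''(u)-uf'(u)=1.\tag{2.3.2}$$

Completing the square gives $f'(u)\sim(2\pi/\lambda)^{1/2}e^{u^2/(2\lambda)}$ as $u\to\infty$. Also $f'(u-1)\le f(u)\le uf'(u)$ for $u\ge1$. Hence, for each $c>0$,

$$f(c\ell_n)=(\log n)^{c^2/\lambda+o(1)}.\tag{2.3.3}$$

By the Cauchy–Schwarz inequality $(f''')^2\le f''f^{(4)}$, so $f'''/f''$ is increasing. For $u\ge1$, (2.3.2) yields $f'\le\lambda f''$, and therefore $\lambda f'''=f'+uf''\le(\lambda+u)f''$. These two facts show that

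$$0<(\log f'')'(u)\le C(1+|u|)\qquad\text{for all }u\in R.\tag{2.3.4}$$

*The drift.* By (2.3.1) and (2.3.4),

$$\rho_n=\sup_{|x|\le d_n}\left|\frac{f''(U_n+x)}{f''(U_n)}-1\right|\to0.\tag{2.3.5}$$

By Taylor's formula, $f(U_{n+1})-f(U_n)$ differs from $f'(U_n)\Delta_n+\frac12f''(U_n)\Delta_n^2$ by at most $\frac12\rho_nf''(U_n)\Delta_n^2$. As $\rho_n$ is $\mathscr F_n$-measurable, (2.3.1) and (2.3.2) give

$$\begin{aligned}E_nf(U_{n+1})-f(U_n)&=h_n\{-U_nf'(U_n)+(1+o(1))f''(U_n)\}\\&=h_n\{1+(1-\lambda+o(1))f''(U_n)\}.\end{aligned}\tag{2.3.6}$$

The hypotheses are symmetric, so (2.3.6) also holds for $-U_n$.

*The upper bound.* Take $\lambda>1$. By convexity $S_n=f(U_n)+f(-U_n)\ge0$, and (2.3.6) gives $E_nS_{n+1}\le S_n+2h_n$ for large $n$. Lemma 2.1(ii) with $p=\lambda$ and the inequality $f(u)\ge f'(0)u$ now show that
$$f(|U_n|)\le S_n+f'(0)|U_n|=O((\log n)^\lambda).$$
By (2.3.3), $|U_n|\le\lambda^2\ell_n$ for large $n$. Letting $\lambda\downarrow1$, we obtain $\limsup|U_n|/\ell_n\le1$ a.s.

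*The lower bound.* Take $\lambda<1$ and put
$$H_n=\sum_{m<n}h_m\sim\beta\log n,\qquad T_n=H_n-f(U_n).$$
By (2.3.6), $E_nT_{n+1}\le T_n$ for large $n$. Consider the events
$$G=\{\limsup U_n/\ell_n<\lambda\},\qquad G_n=\{f(U_n+d_n)\le H_n/2\}\in\mathscr F_n .$$
On $G_n$ both $T_n$ and $T_{n+1}$ are at least $H_n/2$, so there $T_n^+=T_n$ and $E_nT_{n+1}^+=E_nT_{n+1}$. Almost surely on $G$, the event $G_n$ occurs for large $n$, because
$$f(U_n+d_n)\le f(\lambda\ell_n)=(\log n)^{\lambda+o(1)}=o(H_n).$$
Hence a.s. on $G$ we have $E_nT_{n+1}^+\le T_n^+$ for large $n$, while $T_n^+\to\infty$. By Lemma 2.1(i) this forces $P(G)=0$. Letting $\lambda\uparrow1$, we obtain $\limsup U_n/\ell_n\ge1$ a.s.

Thus $\limsup U_n/\ell_n=1$ a.s., and by symmetry $\liminf U_n/\ell_n=-1$ a.s. The increments of $U_n/\ell_n$ tend to zero, so every point in between is a limit point. ∎

## 3. Results

Put $Q_n(z)=M_n(\theta_n+z)/z$ for $z\ne0$. We impose the following conditions, in which $K,\alpha,\eta,\sigma$ are positive constants:

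$$K\le Q_n(z)\le K_n\quad\text{for all }n\text{ and }z\neq0,\qquad\text{where }K_n=o(n),\tag{3.1}$$

$$Q_n(z_n)\to\alpha\quad\text{whenever }0\ne z_n\to0,\qquad\text{and}\quad 2A\alpha>1,\tag{3.2}$$

$$\sup_n\sup_xE|V_n(x)|^{2+\eta}<\infty,\tag{3.3}$$

$$E[V_n^2(x_n)]\to\sigma^2\quad\text{whenever }x_n-\theta_n\to0,\tag{3.4}$$

$$\theta_n-\theta_{n+1}=o(\phi_n/n).\tag{3.5}$$

We set $Q_n(0)=\alpha$ and
$$\beta=A\alpha-\tfrac12,\qquad s=A\sigma(2A\alpha-1)^{-1/2}=A\sigma(2\beta)^{-1/2}.$$

**THEOREM 3.1.** *Suppose that* (3.1) *to* (3.5) *hold and $b_n=o(\phi_n)$. Then a.s. the sequence $(X_n-\theta_n)/\phi_n$ is bounded and its set of limit points is $[-s,s]$.*

PROOF. Up to (3.1.2) we use only $b_n=O(\phi_n)$. With $Z_n=X_n-\theta_n$ and $q_n=AQ_n(Z_n)$, (2.1) becomes

$$Z_{n+1}=(1-q_n/n)Z_n+A(v_n-b_n)/n+\theta_n-\theta_{n+1}.\tag{3.1.1}$$

The series $\sum v_n/n$ converges a.s., since its partial sums form an $L^2$-bounded martingale. Also $\sum\phi_n/n<\infty$. By (3.1), Lemma 2.2 applies with $t_n=q_n/n$ and $\varepsilon_n=0$, and gives $Z_n\to0$ a.s. By (3.2) and (3.4), therefore, $q_n\to A\alpha$ and $E_nv_n^2\to\sigma^2$ a.s.

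Next we truncate the errors. Let $c=1/(2+\eta)<1/2$ and
$$w_n=v_nI(|v_n|>n^c),\qquad w_n'=w_n-E_nw_n,\qquad \sigma\xi_n=v_n-w_n'.$$
Then $\sigma\xi_n=(v_n-w_n)-E_n(v_n-w_n)$, so $E_n\xi_n=0$ and $|\sigma\xi_n|\le2n^c$. By (3.3),
$$E_n[(w_n')^2]\le Cn^{-c\eta},\qquad E|w_n'|\le Cn^{-c(1+\eta)}=Cn^{c-1}.$$
The first bound gives $E_n\xi_n^2\to1$ a.s., and the second gives $\sum n^{-1/2}|w_n'|<\infty$ a.s. In particular Proposition 2.3 applies to these $\xi_n$. Let $U_n$ be the sequence defined there.

For $n\ge4$ put $z_n=Z_n/(s\phi_{n-1})$ and $u_n=U_n/\ell_{n-1}$, and define $t_n$ by $1-t_n=(1-q_n/n)\phi_{n-1}/\phi_n$. Since
$$\ell_{n-1}/\ell_n=1+o(1/n),\qquad \phi_{n-1}/\phi_n=1+1/(2n)+o(1/n),$$
we have $t_n=\beta/n+o(1/n)$. Divide (3.1.1) by $s\phi_n$ and the recursion for $U_n$ by $\ell_n$. Using (3.5) and the boundedness of $u_n$, we get
$$z_{n+1}=(1-t_n)z_n+\frac{A(v_n-b_n)}{sn\phi_n}+o(1/n),\qquad u_{n+1}=(1-t_n)u_n+\frac{A\sigma\xi_n}{sn\phi_n}+o(1/n).$$
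Thus $e_n=z_n-u_n$ satisfies

$$e_{n+1}=(1-t_n)e_n-\frac{Ab_n}{sn\phi_n}+o(1/n)+\frac{Aw_n'}{sn^{1/2}\ell_n}.\tag{3.1.2}$$

The last term is summable a.s. As $b_n=o(\phi_n)$, the two middle terms are $o(t_n)$. Lemma 2.2 gives $e_n\to0$ a.s., and the assertion follows from Proposition 2.3. ∎

For convergence from below the bias must be of order $\phi_n$. Given any real sequence $\alpha_1(n)\to\alpha$, define as in [6]

$$D_2=0,\qquad D_n=(1-A\alpha_1(n)/n)D_{n-1}+b_n/n\quad(n\ge3).\tag{3.6}$$

**THEOREM 3.2.** *Suppose that* (3.1) *to* (3.5) *hold and $b_n=O(\phi_n)$. Then a.s. $X_n-\theta_n\to0$, and the sequence $(X_n-\theta_n+AD_{n-1})/\phi_n$ is bounded with $[-s,s]$ as its set of limit points. If moreover*

$$\liminf D_n/\phi_n>\sigma(2A\alpha-1)^{-1/2},\tag{3.2.1}$$

*then a.s. $X_n<\theta_n$ for all large $n$.*

PROOF. We have already shown that $Z_n\to0$. The numbers $g_n=AD_{n-1}/(s\phi_{n-1})$ satisfy

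$$g_{n+1}=(1-t_n')g_n+\frac{Ab_n}{sn\phi_n},\qquad t_n'=\beta/n+o(1/n),\tag{3.2.2}$$

so they are bounded by Lemma 2.2. We may therefore replace $t_n'$ by $t_n$ at the cost of a term $o(1/n)$. Adding the result to (3.1.2) cancels the term containing $b_n$, and Lemma 2.2 gives $z_n+g_n-u_n\to0$ a.s. This proves the statement about limit points. Finally, (3.2.1) says that $\liminf g_n>1$, and then $\limsup z_n\le1-\liminf g_n<0$ a.s. ∎

**EXAMPLE.** Under (3.1) to (3.5), let $b_n=b\phi_n$ for $n\ge3$. By (3.2.2) and Lemma 2.2, $g_n-Ab/(s\beta)\to0$. Hence $\limsup(X_n-\theta_n)/\phi_n=s-Ab/\beta$ a.s. The procedure therefore exceeds $\theta_n$ a.s. finitely often if $b>\frac12\sigma(2A\alpha-1)^{1/2}$, and a.s. infinitely often if $b<\frac12\sigma(2A\alpha-1)^{1/2}$.

We now recover the main theorem of [6] in its original form.

**COROLLARY 3.3** (ISOGAI [6, Theorem 3.1]). *Suppose that* (3.4) *and* (3.5) *hold, that $b_n=o(\phi_n)$, and that:*

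(a) *$K\le Q_n(z)\le K_n$ for all $n$ and $z\ne0$, where $K_n^2/n\to0$ and $2AK>1$;*

(b) *$M_n(\theta_n+z)=\alpha_1(n)z+\alpha_2(n)z^2+R_n(z)$, where $\alpha_1(n)\to\alpha$ and $R_n(z)=o(z^2)$ as $z\to0$, and for some $\delta>0$ we have $|R_n(z)|\le Cz^2$ for all $|z|\le\delta$ and all large $n$;*

(c) *$\sup_n\sup_xE|V_n(x)|^{2+\eta_n}<\infty$, where $\inf_n\eta_n>0$.*

*Then*
$$X_n=\theta_n+A\sigma(2A\alpha_1(n)-1)^{-1/2}\zeta_n\,(2n^{-1}\log\log n)^{1/2}\qquad(n\ge3),$$
*where a.s. $\limsup\zeta_n=1$, $\liminf\zeta_n=-1$, and the set of limit points of $\zeta_n$ is $[-1,1]$.*

PROOF. Condition (a) gives (3.1). Letting $z\to0$ in (a) and (b) gives $\alpha_1(n)\ge K$, so $\zeta_n$ is well defined and $2A\alpha>1$. Since $Q_n(\delta)$ and $Q_n(-\delta)$ are both positive, $|\alpha_2(n)|\delta\le\alpha_1(n)+C\delta$ for large $n$. Thus $\alpha_2(n)$ is bounded, and (b) implies (3.2). Condition (3.3) holds with $\eta=\inf\eta_n$, because $|v|^{2+\eta}\le1+|v|^{2+\eta_n}$. Now apply Theorem 3.1. ∎

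The remaining hypotheses of [6] are not needed, namely $E[X_1^2]<\infty$, $\sup\eta_n<\infty$, and conditions (2.3.5), (2.3.6) and (3.4) of that paper.

**REMARK 3.4.** Two points in [6] call for comment.

(i) The remainder in (b) is written there simply as $o((x-\theta_n)^2)$. The uniform bound is used in deriving formula (3.1.14) of [6], and it cannot be dropped. Take $A=1$, $X_1=\theta_n=b_n=0$ and independent standard normal errors. Let $M_n(x)=2x$ for $|x|\le1/n$ and $M_n(x)=x$ otherwise. For each fixed $n$ the expansion holds with $\alpha_1(n)=2$ and $\alpha_2(n)=0$, and the other hypotheses hold with $K=1$. The predicted value of $\limsup X_n/\phi_n$ would be $3^{-1/2}$. But $nX_{n+1}=(n-1)X_n+v_n+O(1/n)$, so $nX_{n+1}=v_1+\dots+v_n+O(\log n)$, and the true value is $1$.

(ii) Theorem 3.2 of [6] assumes both $b_n=o(\phi_n)$ and (3.2.1). These are incompatible, since the former implies $D_n=o(\phi_n)$. The example following that theorem indicates that $b_n=O(\phi_n)$ is intended. Our Theorem 3.2, with the verification in Corollary 3.3, proves this intended statement.
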